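# Max-Margin Token Selection When the Head Is Trained Too

Claude

*Autonomous unpublished manuscript*

## Abstract

Most of the max-margin theory of softmax attention keeps the prediction head frozen. We determine what gradient descent does when the head $v$ and the attention weights $p$ of $f(X)=v^\top X^\top\mathrm{softmax}(Kp)$ are trained together on the logistic loss. For data in general position, any constant step size and almost every initialization, a run that separates the data and has $\|p\|\to\infty$ satisfies
$$v(t)=v^{\rm mm}\log t+v_\infty+o(1),\qquad p(t)=2p^{\rm relax}\log\log t+p_\infty+o(1).$$
Here $v^{\rm mm}$ solves an SVM on selected tokens, and $p^{\rm relax}$ solves a token SVM that demands a margin only on the support vectors of $v^{\rm mm}$. The hypotheses on the run are unnecessary when the dimension is at least the total number of tokens. We characterize exactly which selections attract an open set of initializations. We also show that hard token selection can fail. An input with a tight zero-margin constraint is pushed onto the classification margin, and its attention converges to an explicit soft mixture.

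## 1 Introduction

Tarzanagh, Li, Zhang and Oymak [1] connected attention to support vector machines. They showed that, with the head fixed and a suitable initialization, gradient descent aligns the attention weights with a max-margin separator of one token per input.

In practice the head is trained too. Token scores then change during training, and the loss concentrates on the head's support vectors. For this setting, [1] studied norm-constrained minimizers and discovered a *relaxed* token SVM, in which non-support inputs need only margin zero. That result assumes that every softmax becomes one-hot. Even the local behavior of joint gradient descent was left open. Later work analyzes joint dynamics for special data models [3, 6] or for a single target direction [4].

> **Q:** On general data, what does gradient descent select when attention and its head are trained together?

Our contributions are the following.

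- **Global convergence (Section 2.1).** Almost every separating run with diverging attention weights follows a coupled pair of SVMs, at rates $\log t$ and $2\log\log t$. We do not assume softmax saturation, directional convergence or any condition on the support vectors. In the overparameterized regime we assume nothing about the run.
- **A complete list of attractors (Section 2.2).** The selections that appear satisfy an explicit score condition. Conversely, each such selection attracts an open set. For data in general position, this settles the local convergence problem posed in [1].
- **Attention can stay soft (Sections 2.1 and 3).** Whenever a relaxed constraint is tight, gradient descent violates the one-hot hypothesis, and we compute the limiting attention. On an open set of datasets this happens from almost every initialization.

Section 4 discusses related work and Section 5 discusses limitations. The theorems are proved in the appendix.

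### 1.1 Preliminaries

**Notation.** There are $n$ inputs with $T\ge2$ tokens each. A *token* is a pair $e=(i,j)\in[n]\times[T]$, with value $x_e\in\mathbb R^d$ and key $k_e\in\mathbb R^{d'}$. Labels are $Y_i\in\{\pm1\}$, and $z_{ij}=Y_ix_{ij}$. A *selection* is a vector $\alpha\in[T]^n$. Its *edges* are the tokens $(i,j)$ with $j\ne\alpha_i$, and we write $a_{ij}=k_{i\alpha_i}-k_{ij}$.

**Problem definition.** Set
$$s_{ij}(p)=\frac{e^{k_{ij}\cdot p}}{\sum_le^{k_{il}\cdot p}},\qquad f_i(v,p)=\sum_js_{ij}(p)\,v\cdot z_{ij},\qquad \mathcal L=\frac1n\sum_i\log(1+e^{-f_i}).$$
A *run* is a sequence $(v,p)(t+1)=(v,p)(t)-\eta\nabla\mathcal L(v(t),p(t))$, with any fixed $\eta>0$. It is *separating* if, along some subsequence, $\|v\|\to\infty$ and $\min_if_i/\|v\|$ stays above a positive constant.

Call a finite family $(w_e)$ in $\mathbb R^q$ *generic* if every subfamily $E$ with $|E|\le q$ has two properties:

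1. It is linearly independent.
2. For each nonzero $b\in\{0,1\}^E$, the least-norm solution of $w_e\cdot x=b_e$ $(e\in E)$ has $w_e\cdot x\notin\{0,1\}$ for all $e\notin E$.

**Assumption 1 (General position).** The family $(z_e)$ is generic. For each selection, so is the family of edge vectors $(a_e)$.

Almost every family is generic, because $x$ does not depend on the vectors outside $E$. So the assumption holds for almost every dataset. It also holds for almost all $(X_i)$ when $K_i=X_iW^\top$ with $W$ invertible, since both families are then surjective linear images of $(X_i)$.

Training the matrix $W$ in cross-attention logits $x_{ij}^\top Wq_i$ is the case $k_{ij}=x_{ij}\otimes q_i$. For $d\ge nT$, the assumption holds there for almost all $(X_i,q_i)$. It asks that finitely many polynomials not vanish, and taking all $q_i$ equal shows that they are nonzero.

## 2 Global and Local Convergence of Joint Training

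For a selection $\alpha$, consider the two programs of [1]:
$$v^{\rm mm}=\arg\min\|v\|\quad\text{s.t.}\quad v\cdot z_{i\alpha_i}\ge1\ \text{ for all }i,\tag{SVM}$$
$$p^{\rm relax}=\arg\min\|p\|\quad\text{s.t.}\quad a_{ij}\cdot p\ge\begin{cases}1,&i\in S,\\0,&i\notin S,\end{cases}\quad\text{for all edges}.\tag{RELAX}$$
Here $\gamma_e=v^{\rm mm}\cdot z_e$ is the *score* of a token, and $S=\{i:\gamma_{i\alpha_i}=1\}$ is the set of support inputs. Let $E$ be the set of tight edges in (RELAX). Let $J$ be the set of inputs outside $S$ that have an edge in $E$.

**Definition 1.** A selection is *jointly locally optimal* if both programs are feasible and $\gamma_e<1$ for every $e\in E$. A run *follows* it if
$$v(t)-v^{\rm mm}\log t\qquad\text{and}\qquad p(t)-2p^{\rm relax}\log\log t$$
both converge.

On support inputs this is the local optimality condition of [1]. On other inputs it is stronger: a tight competitor must score below the classification margin.

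For such a selection, the KKT conditions and Lemma 1 give a unique expansion $2p^{\rm relax}=\sum_{e\in E}\mu_ea_e$, with all $\mu_e>0$. For $i\in J$ define
$$\nu_{ij}=\frac{\mu_{ij}}{1-\gamma_{ij}}\ \ \text{for }(i,j)\in E,\qquad \nu_{i\alpha_i}=\frac{\sum_{j:(i,j)\in E}\mu_{ij}}{\gamma_{i\alpha_i}-1},\tag{1}$$
and $\nu_{ij}=0$ otherwise.

### 2.1 Global convergence

**Theorem 1 (Global convergence).** Suppose Assumption 1 holds and fix $\eta>0$. Outside a Lebesgue-null set of initializations, every separating run with $\|p(t)\|\to\infty$ follows a jointly locally optimal selection $\alpha$. Moreover:

| Input | Attention | Signed prediction |
|---|---|---|
| $i\in S$ | $1-s_{i\alpha_i}=O(\log^{-2}t)$ | $f_i=\log t+O(1)$ |
| $i\in J$ | $s_{ij}\to\nu_{ij}/\sum_l\nu_{il}$ | $f_i=\log t+2\log\log t+O(1)$ |
| $i\notin S\cup J$ | $s_{i\alpha_i}\to1$ | $f_i/\log t\to\gamma_{i\alpha_i}>1$ |

**Theorem 2 (Removing the hypotheses on the run).** If $d'\ge n(T-1)$, the hypothesis $\|p(t)\|\to\infty$ can be dropped from Theorem 1. If some $v_0$ has $v_0\cdot z_e>0$ for all tokens, every run is separating. In particular, under Assumption 1 with $d,d'\ge nT$, the conclusion of Theorem 1 holds for almost every initialization.

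**Intuition.** A support input has loss of order $1/t$, and its token predictions differ by order $\log t$. A logit gap $x$ therefore obeys roughly $dx/dt=e^{-x}(\log t)/t$, which gives $x\approx2\log\log t$.

An input with a larger normalized margin has summable loss, so it cannot resist this drift of $p$. If the drift harms it, its attention degrades until its loss reaches order $1/(t\log^2t)$. That is enough to steer $p$, whose gradient carries a factor $\|v\|$, and too little to steer $v$. The zero-margin constraints are thus enforced by inputs whose attention remains soft.

### 2.2 Local convergence

**Theorem 3 (Every jointly locally optimal selection attracts).** Suppose Assumption 1 holds and fix $\eta>0$. Each jointly locally optimal selection is followed from a nonempty open set of initializations.

So no selection can be removed from the list in Theorem 1.

## 3 An Example in Which Attention Stays Soft

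**Corollary 1.** Let $n=T=d=d'=2$. Suppose that Assumption 1 holds, that $(z_{11},z_{12},z_{21},z_{22})$ is sufficiently close to $((2,0),(1,0),(3,0),(1,0))$, and that
$$(k_{11}-k_{12})\cdot(k_{21}-k_{22})<0.$$
Then for every $\eta>0$ and almost every initialization, $\mathcal L\to0$ and $\|p\|\to\infty$, while the attention on input 2 converges to a vector close to $(\frac12,\frac12)$.

*Proof.* Both parts of Theorem 2 apply. Some support input must have a tight edge, since otherwise $p^{\rm relax}$ could be shrunk. If $\alpha\ne(1,1)$, then $v^{\rm mm}\approx(1,0)$, and that edge has score near $2$ or $3$. This violates Definition 1.

Hence $\alpha=(1,1)$, $v^{\rm mm}\approx(\frac12,0)$ and $S=\{1\}$. The negative inner product makes the zero-margin constraint tight, so $J=\{2\}$. Now use (1) with $\gamma_{21}\approx\frac32$ and $\gamma_{22}\approx\frac12$. ∎

The key condition is automatic if $K_i=X_i$ and $Y_1=-Y_2$. The two key differences are independent, so attention is able to select the better token of both inputs. Gradient descent almost never does so. With key differences $(1,0)$ and $(-1,1)$, it moves along $(1,1)$, whereas the unrelaxed token SVM points along $(1,2)$.

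## 4 Related Work

**Implicit regularization.** Soudry et al. [9] obtained the expansion $v^{\rm mm}\log t+O(1)$ for logistic regression on generic data. Max-margin results extend to homogeneous networks [10, 11] and nearly homogeneous ones [12]. A result about the direction of the full parameter vector cannot identify the direction of $p$ here, because $\|p\|/\|v\|\to0$.

We borrow several ideas: subtracting the leading logarithm [9], monotonicity of the normalized margin [10], the perceptron argument [14], and Łojasiewicz-type energy estimates. Saddle avoidance [13] concerns finite critical points. Our saddles lie at infinity and have two time scales, so we adapt the classical invariant-cone method.

**Attention mechanism.** The model, the program (RELAX) and local optimality for a fixed head come from [1]. Fixed-head extensions include [2, 7, 8]. Soft limits appear in [2, 8] through nonlinear heads or conflicting next-token labels. Ours occur with a linear head and separable tokens.

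Joint norm-constrained paths are studied in [1, 5, 6]. Vasudeva, Deora and Thrampoulidis [3] prove joint convergence of normalized gradient descent for a Gaussian token model. Varre, Rofin and Flammarion [4] show that joint gradient flow gives one-hot attention in a value–softmax model with one target direction. Corollary 1 shows that one-hot convergence can fail as soon as two inputs share the parameters.

## 5 Discussion

The relaxed SVM of [1] does govern joint gradient descent, but its relaxed constraints are tight precisely on the inputs where attention fails to saturate.

Our results are asymptotic and do not say which selection a given initialization reaches. They exclude non-generic data and non-separating runs. When $d'<n(T-1)$, they also exclude runs on which $\|p\|$ does not tend to infinity. We do not treat multiple heads or factorized key–query weights.

## References

1. D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS 2023.
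2. D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
3. B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
4. A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
5. A. Julistiono, D. A. Tarzanagh, N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. arXiv:2410.14581.
6. R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746.
7. H. Sheen, S. Chen, T. Wang, H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699.
8. Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. arXiv:2403.08081.
9. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 2018.
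10. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
11. Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS 2020.
12. Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML 2025.
13. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.
14. A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

# Appendix

**Roadmap.** Appendix A collects three tools. Sections B.1–B.4 derive the asymptotics of every run under consideration, allowing multipliers of either sign. Section B.5 shows that the unwanted limits attract only a null set. Sections B.6 and B.7 prove the theorems.

Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the data, the step size and the run.

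## A Addendum to Section 1

**Lemma 1.** Let $(w_e)$ be generic in $\mathbb R^q$. Suppose $x\neq0$ and $w_e\cdot x\in\{0,\rho\}$ for all $e\in E$. Then $(w_e)_{e\in E}$ is independent. If also $\rho=1$ and $x$ lies in its span, then all coefficients of $x$ are nonzero, and $w_e\cdot x\notin\{0,1\}$ for $e\notin E$.

*Proof.* If $|E|>q$, choose $q$ of the vectors. They form a basis, so $\rho\ne0$ and $x/\rho$ is the solution for a nonzero $b$. Any further member of $E$ contradicts genericity.

For the second claim, $x$ is the least-norm solution on the support $E'$ of its expansion. So $w_e\cdot x\notin\{0,1\}$ outside $E'$, which forces $E'=E$. ∎

**Lemma 2 (Averaging).** Let $x(s)$ and $H(s)$ be locally Lipschitz for large $s$, with $H$ bounded. Suppose that almost everywhere
$$\|x'\|^2+g\le x'\cdot x/s-H'+\rho,$$
where $g,\rho\ge0$ and $\int^\infty\rho\,ds/s<\infty$. Then $x/s$ is bounded. Each of its limit points is attained along a sequence on which $x'-x/s\to0$ and $g\to0$.

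*Proof.* For $\pi=x/s$,
$$s(\|\pi\|^2/2)'=-\|x'-\pi\|^2+\|x'\|^2-x'\cdot\pi\le-\|x'-\pi\|^2-g-H'+\rho.$$
Divide by $s$ and integrate, treating $H'/s$ by parts. This bounds $\pi$ and gives $\int^\infty(\|x'-\pi\|^2+g)\,ds/s<\infty$. Hence the infimum of $\|x'-\pi\|^2+g$ over $[s,2s]$ tends to zero. By Cauchy–Schwarz, so does the oscillation of $\pi$ there. ∎

Interpolate the run linearly in $t$, and put
$$\tau=\log(\eta t/n),\qquad \sigma=\log\tau,\qquad \lambda_i=e^{\tau-f_i}.$$
A prime denotes $d/d\tau$ and a dot denotes $d/d\sigma$. We write $\doteq$ for equality up to $O(e^{-\tau/2})$.

**Lemma 3 (Logarithmic time).** On a separating run, $\|v\|\asymp\tau$, $\lambda_i=O(1)$, and
$$(v,p)'=\sum_i\lambda_i\nabla f_i+O(\tau^3e^{-\tau}).\tag{2}$$

*Proof.* Let $F=-\log\sum_ie^{-f_i}$. Derivatives of $f_i$ up to order two are $O(1+\|v\|)$, so $\nabla^2F=O(1+\|v\|^2)$. Fix $\Gamma>0$ and consider the region
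$$F\ge\Gamma\|v\|+1,\qquad \|v\|\ge R.$$
One step from this region gives
$$\Delta F=\tfrac\eta ne^{-F}\|\nabla F\|^2+O(e^{-2F}\|v\|^4),\qquad \Delta\|v\|=\tfrac\eta ne^{-F}\rho+O(e^{-2F}\|v\|^4),$$
where $\rho=v\cdot\nabla_vF/\|v\|$.

The number $v\cdot\nabla_vF$ is a weighted average of the $f_i$, each of which is at least $F$. So $\|\nabla F\|\ge\rho\ge\Gamma+1/\|v\|$. For large $R$, both $F-\Gamma\|v\|$ and $\|v\|$ therefore increase, and the region is invariant.

A separating run enters such a region. There $\Delta F\gtrsim e^{-F}$, so $e^F\gtrsim t$. This bounds $\lambda_i$ and gives $\|v\|\gtrsim\tau$. Also $\Delta\|v\|\lesssim e^{-\Gamma\|v\|}$, so $\|v\|\lesssim\tau$.

Finally, one step changes $f_i$ and $\nabla f_i$ by $O(\tau^2/t)$, and $(1+e^{f_i})^{-1}=e^{-f_i}(1+O(1/t))$. This proves (2). ∎

The last paragraph applies on any time interval where $\|v\|\lesssim\tau$ and $\lambda_i\lesssim1$.

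For $e=(i,j)$ define $\lambda_e=\lambda_is_e$ and $c_e=\lambda_e(v\cdot z_e-f_i)$. Then $\sum_jc_{ij}=0$ and $|c_e|\lesssim\tau\lambda_e$. For any selection, (2) reads
$$v'\doteq\sum_e\lambda_ez_e,\qquad p'\doteq\sum_ec_ek_e=-\sum_{\text{edges}}c_ea_e.\tag{3}$$

## B Addendum to Section 2

Call a run *admissible* if it is separating and either $\|p\|\to\infty$ or $d'\ge n(T-1)$. Fix such a run. We use the following fact twice.

**(I)** Suppose that, along a sequence $\tau\to\infty$, each edge in some set has $a_e\cdot p=O(1)$ or $a_e\cdot p=\rho(\tau)+O(1)$, with a common $\rho(\tau)$. Then these edge vectors are independent.

If $d'\ge n(T-1)$, this is part of Assumption 1. Otherwise apply Lemma 1 to a limit point of $p/\|p\|$.

### B.1 The direction of the head

**Lemma 4.** We have $v/\tau\to v^*\ne0$. With $B=\{e:v^*\cdot z_e=1\}$, the vectors $(z_e)_{e\in B}$ are independent, and $v^*=\sum_B\beta_ez_e$ with all $\beta_e>0$. Along some sequence of times, $(v',p')\to(v^*,0)$. Along every sequence with bounded $p'$,
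$$m:=\sum_{e\notin B}\lambda_e\to0.$$

*Proof.* Consider any sequence with $p'$ bounded, $v/\tau\to\bar v$ and $\lambda_e\to\bar\lambda_e$. We claim that
$$\bar c_e:=\bar\lambda_e(\bar v\cdot z_e-1)=0\quad\text{for all }e.\tag{4}$$
Since $\lambda_i\log\lambda_i$ is bounded, $c_e/\tau\to\bar c_e$. Pass to a subsequence on which the most attended tokens form a fixed selection. By (3), $\sum_{\rm edges}\bar c_ea_e=0$. An edge with $\bar c_e\ne0$ has $s_e\gtrsim1$, and so $a_e\cdot p=O(1)$. Now (I) and $\sum_j\bar c_{ij}=0$ give (4).

For $\Lambda=\sum_i\lambda_i$, equation (2) yields
$$\Lambda'\doteq\Lambda-\|v'\|^2-\|p'\|^2,\qquad v\cdot v'\doteq\sum_i\lambda_if_i=\tau\Lambda+O(1).\tag{5}$$
So Lemma 2 applies with $x=v$, $H=\Lambda$ and $g=\|p'\|^2$. Every limit point $\bar v$ of $v/\tau$ is therefore of the form $\sum_e\bar\lambda_ez_e$, with (4) satisfied. It is nonzero by Lemma 3.

Thus $\bar v$ is the least-norm solution of $z_e\cdot v=1$ on the support of $\bar\lambda$. There are finitely many such solutions and the limit set is connected, so $v/\tau$ converges. The remaining claims follow from Lemma 1 and (4). ∎

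Until Section B.6 we use the following notation:

- $B_i=\{j:(i,j)\in B\}$, $S=\{i:B_i\neq\emptyset\}$ and $\beta_i=\sum_{j\in B_i}\beta_{ij}$.
- $A=\{(i,j)\notin B:i\in S\}$, and $g_e=v^*\cdot z_e-1$, which vanishes exactly on $B$.
- $u=v-\tau v^*$, $\omega=\|(u',p')\|$ and $\tilde\omega=\omega+\tau^{-5}$.

In this notation,
$$c_e=\lambda_e(\tau g_e+u\cdot z_e+\log\lambda_i),\qquad u'\doteq\sum_B(\lambda_e-\beta_e)z_e+O(m).\tag{6}$$

### B.2 An energy estimate

Call a time *balanced* if $\lambda_e\ge\beta_e/2$ for all $e\in B$. By Lemma 4 and (6), there is $\epsilon_0>0$ such that all large times with $\omega\le\epsilon_0$ are balanced.

**Lemma 5 (Token forces cannot cancel).** At all large balanced times,
$$\tau m+\max_e|c_e|+\max_B|\lambda_e-\beta_e|\lesssim\tilde\omega.$$

*Proof.* By (6), it suffices to bound the first two terms. Suppose the ratio of their sum to $\tilde\omega$ diverges along a sequence. We pass to subsequences freely.

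Inputs with $\lambda_i\le\tau^{-6}$ contribute $O(\tau^{-5})$ to these terms and to $p'$, so we discard them. For the others, (6) and $u=o(\tau)$ give $|c_e|\asymp\tau\lambda_e$ whenever $e\notin B$. Hence the largest remaining $|c_e|$, called $c_{\max}$, satisfies $\tilde\omega/c_{\max}\to0$.

For $i\in S$ choose $\alpha_i\in B_i$. For other inputs choose the most attended token. In both cases $s_{i\alpha_i}\gtrsim1$. The limits $\bar c_e$ of $c_e/c_{\max}$ give a nontrivial relation $\sum_{\rm edges}\bar c_ea_e=0$. Consider an edge with $\bar c_e\ne0$.

- If $e\in B$, then $s_e\gtrsim1$, so $a_e\cdot p=O(1)$.
- If $i\notin S$, then $\tau\lambda_i\lesssim|c_{i\alpha_i}|\le c_{\max}\lesssim\tau\lambda_is_e$. Again $s_e\gtrsim1$ and $a_e\cdot p=O(1)$.
- If $e\in A$, then $s_e\asymp c_{\max}/\tau$, so $a_e\cdot p=\log(\tau/c_{\max})+O(1)$.

This contradicts (I). ∎

Define
$$\Phi=\Lambda+v^*\cdot u-\sum_S\beta_i(1-\log\beta_i),\qquad N=\tau\sum_Bc_e=-\tau\sum_Ac_e.$$
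From (3) and (5),
$$\Phi'\doteq-\omega^2-\sum_e\lambda_eg_e.\tag{7}$$
From (6),
$$\Phi=\sum_{i\notin S}\lambda_i+\sum_S\Big(\lambda_i-\beta_i-\beta_i\log\frac{\lambda_i}{\beta_i}\Big)+\sum_B\frac{\beta_e}{\lambda_e}c_e.$$
At large balanced times, Lemma 5 therefore gives
$$\Phi=N/\tau+O(\tilde\omega^2+\tilde\omega/\tau).\tag{8}$$

**Lemma 6.** We have $|\Phi|+\int_\tau^\infty\omega^2\lesssim1/\tau$. Moreover $s_e\lesssim\tau^{-2}$ on $A$, $\lambda_e\to\beta_e$ on $B$, and $u$ converges.

*Proof.* The last sum in (7) is $O(m)$. If $\omega\le\epsilon_0$, then $m\lesssim\tilde\omega/\tau$. On times with $\omega>\epsilon_0$ we have $m=o(\omega^2)$, because $m$ is bounded and tends to zero along sequences with bounded $\omega$.

So for a suitable $C_1$, the function $\hat\Phi=\Phi+C_1/\tau$ eventually satisfies
$$\hat\Phi'\le-\omega^2/2-\tau^{-2}.$$
By (8) and Lemma 5, $|\hat\Phi|\lesssim\omega+1/\tau$ when $\omega\le\epsilon_0$. Lemma 4 supplies a sequence with $\omega\to0$, so $\hat\Phi$ decreases to zero. The same bound then holds trivially when $\omega>\epsilon_0$. Hence $-\hat\Phi'\gtrsim\hat\Phi^2$ and $\hat\Phi\lesssim1/\tau$. This proves the first claim.

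On $[\tau,2\tau]$, the vector $p$ oscillates by $O(1)$, and at some time $\omega\lesssim1/\tau$. At that time $s_e\lesssim\tau^{-2}$ on $A$, by Lemma 5. Since $\log s_e$ is Lipschitz in $p$, the bound holds throughout the interval.

On $[\tau,\tau+1]$, the pair $(u,p)$ oscillates by $o(1)$, and at some time $\omega=o(1)$. Lemma 5 and (6) then give $u\cdot z_{ij}\to-\log\beta_i$ and $s_{ij}/s_{il}\to\beta_{ij}/\beta_{il}$ for $j,l\in B_i$. Since $-\log\lambda_i=\sum_js_{ij}(\tau g_{ij}+u\cdot z_{ij})$, we obtain $\lambda_e\to\beta_e$ on $B$.

All large times are now balanced. The component of $u'$ orthogonal to $(z_e)_{e\in B}$ is $O(\tilde\omega/\tau)$, which is integrable. So $u$ converges. ∎

As $u$ is bounded and $\log\lambda_i$ is bounded above, (6) gives $-\lambda_eg_e\le(-c_e+C\lambda_e)/\tau$. Summing over $e\notin B$ in (7), we obtain
$$\Phi'\le-\omega^2+N/\tau^2+C\tilde\omega/\tau^2.\tag{9}$$

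### B.3 The expansion of the attention weights

Put $\Omega=\tau\omega=\|(\dot u,\dot p)\|$ and $\mathcal E=\tau\Phi$. By Lemma 6, $\mathcal E$ is bounded and $\int_\sigma^{\sigma+1}\Omega^2\,d\sigma\lesssim1$. Write $\mathrm{err}$ for any term of size $O(\tau^{-\kappa}(1+\Omega^2))$ with $\kappa>0$. Such terms are integrable in $\sigma$. Equations (8) and (9) give
$$\Omega^2\le2N-\dot{\mathcal E}+\mathrm{err}.\tag{10}$$

Assume for now that $A\ne\emptyset$. Set $b_e=1$ on $A$ and $b_e=0$ elsewhere.

**Lemma 7.** We have $p/\sigma\to2p^*\neq0$. Choose any $\alpha_i\in B_i$ for $i\in S$, and any $\alpha_i\in\arg\max_jk_{ij}\cdot p^*$ for $i\notin S$. Then $a_e\cdot p^*\ge b_e$ for all edges. The set $E$ of tight edges includes the edges in $B$, and its vectors are independent. Moreover
$$2p^*=\sum_E\mu_ea_e\ \text{ with all }\mu_e\ne0,\qquad \tau c_e=\mathrm{err}\ \text{ for edges }e\notin E.\tag{11}$$

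*Proof.* By (3) and $\sum_jc_{ij}=0$, we have $\dot p\cdot p\doteq\tau\sum_ec_e\log s_e$. Lemma 5 bounds the terms in $B$ by $O(1+\Omega)$. Terms with $i\notin S$ are $O(\tau^2\lambda_is_e|\log s_e|)=O(1+\Omega)$.

On $A$ we have $\tau|c_e|\lesssim\tau^2s_e\lesssim1$ and $\log s_e=-2\sigma+\log(\tau^2s_e)$. Altogether,
$$\dot p\cdot p=2\sigma N+O(1+\Omega).$$
By (10), Lemma 2 applies in the time $\sigma$, with $x=p$, $H=\mathcal E$, $g=\|\dot u\|^2$ and $\rho=C(1+\Omega^2)/\sigma$.

Let $2\bar p$ be a limit point of $p/\sigma$, and define $\alpha$ and $E$ from $\bar p$. By Lemma 6 and the choice of $\alpha$, we have $a_e\cdot\bar p\ge b_e$, with equality on $B$. When $p/\sigma$ is near $2\bar p$, every edge outside $E$ has $s_e\le\tau^{-2b_e-\kappa}$. Hence, by Lemma 5,
$$\tau|c_e|\lesssim\tau^2\lambda_is_e\lesssim\tau^{-\kappa}(1+\Omega).$$

Along the sequence from Lemma 2, $\Omega$ is bounded and $\dot p\to2\bar p$. By (3), $\bar p$ lies in the span of $(a_e)_{e\in E}$. It is therefore the least-norm solution of $a_e\cdot p=b_e$ on $E$. Only finitely many such points exist, so $p/\sigma$ converges. The limit is nonzero because $A\ne\emptyset$. Lemma 1 gives the rest. ∎

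Let $J$ be the set of inputs outside $S$ with an edge in $E$. Put $r=p-2\sigma p^*$ and $\theta=(u,r)$.

**Lemma 8.** The vector $\theta$ converges, and $\int^\infty\|\dot\theta\|^2d\sigma<\infty$. The numbers
$$\nu_e=-\frac{\mu_e}{g_e}\quad(e\in E\setminus B),\qquad \nu_{i\alpha_i}=\frac{\sum_{j:(i,j)\in E}\mu_{ij}}{g_{i\alpha_i}}\quad(i\in J)\tag{12}$$
are positive. For $i\in J$, setting the other $\nu_{ij}$ to zero, we have $s_{ij}\to\nu_{ij}/y_i^*$, where $y_i^*=\sum_j\nu_{ij}$.

*Proof.* By (3) and (11), $\dot p\cdot p^*=N+\mathrm{err}$. Substituting into (10) gives
$$\|\dot\theta\|^2\le-\frac d{d\sigma}(\mathcal E+2p^*\cdot r)+\mathrm{err}.\tag{13}$$
Since $r=o(\sigma)$, there is a sequence with $\dot\theta\to0$. Along any such sequence, independence gives $-\tau c_e\to\mu_e$ on $E$.

For $i\in J$ it follows that $\tau c_{i\alpha_i}\to\sum_j\mu_{ij}$. This limit is nonzero, by (11) applied with another maximizer in place of $\alpha_i$. Also $\tau^2\lambda_i\asymp1$, by Lemma 5 and $|c_e|\lesssim\tau\lambda_i$.

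Now (6) gives $\tau^2\lambda_e\to\nu_e$ for every token in (12). These limits are nonnegative and nonzero, hence positive. Along the sequence, therefore,
$$a_e\cdot r\to\begin{cases}\log(\beta_{i\alpha_i}/\beta_e),&e\in E\cap B,\\ \log(\beta_{i\alpha_i}/\nu_e),&e\in E\cap A,\\ \log(\nu_{i\alpha_i}/\nu_e),&e\in E,\ i\in J.\end{cases}\tag{14}$$
In particular $p^*\cdot r$ is bounded along it, and (13) yields $\int^\infty\|\dot\theta\|^2d\sigma<\infty$.

On $[\sigma,\sigma+1]$, the vector $\theta$ now oscillates by $o(1)$, and at some time $\dot\theta=o(1)$. So (14) holds as a full limit. The component of $\dot r$ orthogonal to $(a_e)_{e\in E}$ is integrable by (11), so $r$ converges. The limit of $s_{ij}$ follows from (14). ∎

For $i\in J$ we have $\sum_j\nu_{ij}g_{ij}=0$, so we may and do choose $\alpha_i$ with $g_{i\alpha_i}>0$. For $i\notin S\cup J$ we have $s_{i\alpha_i}\to1$, and boundedness of $\lambda_i$ forces $g_{i\alpha_i}>0$.

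**The case $A=\emptyset$.** Set $p^*=0$, $J=\emptyset$ and $\theta=(u,p)$, and choose $\alpha_i\in B_i$ on $S$. The edges in $B$ are independent by (I) and Lemma 6.

Here $N=0$, so (9) gives $\Phi'\le-\omega^2/2+C\tau^{-4}$. With (8), the tail $I=\int_\tau^\infty\omega^2$ eventually satisfies
$$I\le2\Phi+C\tau^{-3}\le\tfrac\tau4\omega^2+C\tau^{-3}.$$
Thus $(\tau^4I)'\le C$ and $I\lesssim\tau^{-3}$. Summing over dyadic intervals gives $p=p_\infty+O(1/\tau)$ and $\int^\infty\|\dot\theta\|^2d\sigma<\infty$.

For $i\notin S$ we get $\lambda_i=\exp(-\tau\sum_js_{ij}(p_\infty)g_{ij}+O(1))$. This tends to zero along a sequence, so $\sum_js_{ij}(p_\infty)g_{ij}>0$.

### B.4 A normal form

In either case $\theta$ converges to some $\theta_\infty$. Regard $\Psi=\tau\Phi+2p^*\cdot r$ as a function of $(\theta,\sigma)$. Then (2) says that $\dot\theta\doteq-\nabla\Psi$.

For $i\in S$, let $s^B_i(r)$ be the softmax restricted to $B_i$, and let $\lambda_i^0=\exp(-\sum_{j\in B_i}s^B_{ij}\,u\cdot z_{ij})$. Let $\xi=L^\top\theta$ list the coordinates $u\cdot z_e$ for $e\in B$ and $a_e\cdot r$ for edges in $B$. We split $\Psi$ as
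$$\Psi=\tau\psi(\xi)+V_\sigma(\theta)+\tau\sum_{i\in J}e^{-\tau\phi_i},\tag{15}$$
where $\phi_i=f_i/\tau-1$ and
$$\psi=\sum_S\big(\lambda_i^0-\beta_i+\beta_i\log\beta_i\big)+v^*\cdot u,\qquad V_\sigma=2p^*\cdot r+\tau\sum_S(\lambda_i-\lambda_i^0)+\tau\sum_{i\notin S\cup J}\lambda_i.$$

**Limits of the terms.** Near $\theta_\infty$,
$$V_\sigma\to V=2p^*\cdot r-\sum_{e\in E\cap A}\lambda_i^0s^B_{i\alpha_i}g_ee^{-a_e\cdot r},\qquad \phi_i\to\phi_i^\infty=\frac{\sum_jg_{ij}e^{-a_{ij}\cdot r}}{\sum_je^{-a_{ij}\cdot r}}.$$
The last two sums run over $\alpha_i$ and the tight edges of input $i$. The errors, and their derivatives of any fixed order in $(\theta,\sigma)$, are $O(\tau^{-\kappa})$.

To see this, note that $s_{ij}\propto\tau^{-2a_{ij}\cdot p^*}e^{-a_{ij}\cdot r}$. So every $s_e$, and $\tau^2s_e$ for $e\in A$, is a smooth function of $r$ and finitely many negative powers of $\tau$. For $i\in S$,
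$$\log(\lambda_i/\lambda_i^0)=-\sum_{j\notin B_i}s_{ij}\big(\tau g_{ij}+u\cdot z_{ij}+\log\lambda_i^0\big),$$
so $\tau(\lambda_i-\lambda_i^0)$ is smooth in $\theta$ and such powers too. Inputs outside $S\cup J$ contribute exponentially small terms, by Section B.3.

**The Hessian of $\psi$.** By Lemma 6, $\xi\to\xi^*$, where $u\cdot z_{ij}=-\log\beta_i$ and $s^B_{ij}=\beta_{ij}/\beta_i$. Let $\bar u_{ij}$ and $\bar s_{ij}$ be the deviations from these values. Then
$$\psi=\sum_S\beta_i\Big[\tfrac12\Big(\sum_j\tfrac{\beta_{ij}}{\beta_i}\bar u_{ij}\Big)^2-\sum_j\bar s_{ij}\bar u_{ij}\Big]+O(\|\xi-\xi^*\|^3).$$
The second term is a nondegenerate pairing of zero-sum vectors with vectors modulo constants. So $D_0=\nabla^2\psi(\xi^*)$ is invertible. It has a negative eigenvalue if some $|B_i|\ge2$.

**The limiting matrices.** At $\theta_\infty$ define
$$G=\big[L,\ (\nabla\phi_i^\infty)_{i\in J}\big],\qquad D=\mathrm{diag}\big(D_0,(y_i^*)_{i\in J}\big),\qquad M=\nabla^2V-\sum_Jy_i^*\nabla^2\phi_i^\infty.$$
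By (12), $\phi_i^\infty=0$ and $y_i^*\nabla_r\phi_i^\infty=\sum_j\mu_{ij}a_{ij}$ there. So $G$ has full column rank.

If all $|B_i|=1$ on $S$, then
$$\delta^\top M\delta=\sum_E\mu_e(a_e\cdot\delta_r)^2\qquad\text{for }\delta=(\delta_u,\delta_r)\in\ker G^\top.\tag{16}$$
Indeed, $\lambda_i^0$ is constant along $\delta$, so $V$ supplies the terms in $A$. The numerator of $\phi_i^\infty$ and its first derivative along $\delta$ vanish, so only its second derivative contributes. This supplies the remaining terms.

**Lemma 9.** We have $\dot\theta\to0$, and $y_i:=\tau^2\lambda_i\to y_i^*$ for $i\in J$.

*Proof.* Put $\zeta_0=-\tau\nabla\psi(\xi)$ and $\zeta=(\zeta_0,y)$. By (15),
$$-\nabla\Psi=[L,(\nabla\phi_i)_{i\in J}]\,\zeta-\nabla V_\sigma.\tag{17}$$
Along a sequence with $\dot\theta\to0$, full rank gives $\zeta\to\zeta^*=(\zeta_0^*,y^*)$ with $G\zeta^*=\nabla V(\theta_\infty)$. With $Z=\zeta-\zeta^*$, it follows that at all large times
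$$\dot\theta=GZ+o(1)(1+\|Z\|).$$
Direct differentiation gives
$$\zeta_0'=\zeta_0/\tau-\nabla^2\psi\,L^\top\dot\theta,\qquad(\log y_i)'=-\nabla\phi_i\cdot\dot\theta+o(1).$$
Define
$$\mathcal H=\tfrac12(\zeta_0-\zeta_0^*)^\top D_0^{-1}(\zeta_0-\zeta_0^*)+\sum_J\Big(y_i-y_i^*-y_i^*\log\frac{y_i}{y_i^*}\Big).$$
Then $\mathcal H'=-\|GZ\|^2+o(1)(1+\|Z\|^2)$.

Fix a small $\epsilon>0$ and consider a late maximal interval on which $\|Z\|>\epsilon$. It is bounded, since $Z\to0$ along a sequence. On it $-\mathcal H'\gtrsim\|Z\|^2$, and at both endpoints $|\mathcal H|\lesssim\epsilon^2$. So $\int\|Z\|^2d\tau\lesssim\epsilon^2$ over the interval.

While $\epsilon\le\|Z\|\le1$, we also have $|(\|Z\|^2)'|\lesssim\|Z\|^2$. Hence $\|Z\|\lesssim\epsilon$ throughout the interval, with a constant independent of $\epsilon$. Thus $Z\to0$. ∎

### B.5 Unwanted limits attract a null set

**Lemma 10.** The admissible runs with some $|B_i|\ge2$ or some $\mu_e<0$ start from a null set.

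*Proof.* There are finitely many possibilities for $(v^*,p^*,\alpha)$, and each determines $G$, $D$, $M$ and $y^*$. Fix one.

**Step 1: a negative direction.** If some $|B_i|\ge2$, then $D$ has a negative eigenvalue. Otherwise we claim that $M$ has a negative direction in $\ker G^\top$.

Take $\delta_u=0$. By independence, we may prescribe the numbers $a_e\cdot\delta_r$ on $E$ freely, subject to $\sum_j\mu_{ij}a_{ij}\cdot\delta_r=0$ for $i\in J$. If $\mu_e<0$ with $e\in A$, prescribe $1$ on $e$ and $0$ elsewhere, and use (16).

If $\mu_{ij}<0$ with $i\in J$, put $q=\sum_{l\ne j}\mu_{il}$. Then $q+\mu_{ij}=\nu_{i\alpha_i}g_{i\alpha_i}>0$. Prescribe $q$ on $(i,j)$, the value $-\mu_{ij}$ on the other tight edges of input $i$, and $0$ elsewhere. The constraint holds, and (16) equals $\mu_{ij}q(q+\mu_{ij})<0$.

Choose $\varrho>0$ so that the form $M+\varrho I$ is nondegenerate on $\ker G^\top$. In the second case, take it small enough to preserve the negative direction.

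**Step 2: the difference of two runs.** Let $h_t=1/(t\tau)$, so that $\Delta\sigma\sim h_t$. Fix a small $\epsilon>0$. Cover the possible limits $\theta_\infty$ by countably many open balls $U$, each of radius at most $\epsilon$, on which Section B.4 applies.

Given $U$ and a large $t_0$, let $\mathcal N$ be the set of states at time $t_0$ whose runs satisfy
$$\theta\in U,\qquad\|y-y^*\|\le\epsilon,\qquad\|\Delta\theta\|\le\epsilon h_t\qquad\text{for all }t\ge t_0.$$
By Lemma 9, each run in question passes through one of these countably many Borel sets. Below, constants do not depend on $\epsilon$ or on the runs.

For two runs from $\mathcal N$, put $\delta_t=\theta(t)-\tilde\theta(t)$. Let $\overline{\nabla\phi_i}$ be the average of $\nabla\phi_i$ over the segment joining them, and let $G_t=[L,(\overline{\nabla\phi_i})_{i\in J}]$. The scalar mean value theorem gives
$$y_i-\tilde y_i=-\tau(y_i^*+O(\epsilon))\,\overline{\nabla\phi_i}\cdot\delta_t.$$
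Also,
$$y_i\nabla\phi_i(\theta)-\tilde y_i\nabla\phi_i(\tilde\theta)=(y_i-\tilde y_i)\overline{\nabla\phi_i}+\big(y_i^*\nabla^2\phi_i^\infty+O(\epsilon)\big)\delta_t.$$
Average the Hessians of the other two terms of (15) over the segment. We obtain
$$\delta_{t+1}=\delta_t-h_t\big(\tau G_tD_tG_t^\top+M_t\big)\delta_t,\tag{18}$$
where $G_t,D_t,M_t$ are within $O(\epsilon)$ of $G,D,M$, and $G_{t+1}-G_t=O(\epsilon h_t)$.

Equation (18) holds for the actual logistic iteration. For $i\notin J$, replacing $e^{-f_i}$ by $\log(1+e^{-f_i})$ changes the Hessian of $\Psi$ on $U$ by $o(1)$. For $i\in J$, it replaces $y_i$ by $\tau^2e^\tau/(1+e^{f_i})$, to which the same mean value argument applies.

**Step 3: an invariant cone.** For small $\epsilon$ and large $t$, the matrix
$$\begin{pmatrix}M+\varrho I&G_t\\G_t^\top&-D^{-1}/\tau\end{pmatrix}$$
has a uniformly bounded inverse, by the choice of $\varrho$ and the full rank of $G$. The upper left block of the inverse is
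$$R_t=(M+\varrho I+\tau G_tDG_t^\top)^{-1},$$
and the upper right block is $\tau R_tG_tD$. Hence $R_t$ and $\tau R_tG_t$ are bounded, and $R_{t+1}-R_t=O(\epsilon h_t)$. It follows that
$$R_t(\tau G_tD_tG_t^\top+M_t)=I-\varrho R_t+O(\epsilon).$$
For $Q_t=-\delta_t^\top R_t\delta_t$, equation (18) now gives
$$Q_{t+1}=Q_t+2h_t(\|\delta_t\|^2+\varrho Q_t)+O(\epsilon h_t+h_t^2\tau^2)\|\delta_t\|^2\ge(1+2\varrho h_t)Q_t.$$
Since $Q_t$ is bounded and $\sum_th_t=\infty$, every pair in $\mathcal N$ has $Q_{t_0}\le0$.

**Step 4: measure zero.** By Step 1, $R_{t_0}^{-1}$ has a negative eigenvalue, and so does $R_{t_0}$. This matrix depends continuously on the pair of states. So near each $\tilde\theta\in\mathcal N$, there is an open cone with vertex $\tilde\theta$ on which $Q_{t_0}>0$. This cone misses $\mathcal N$. Thus $\mathcal N$ contains no Lebesgue density point and is null.

The gradient descent map is real analytic. Its Jacobian determinant is not identically zero, because $\nabla^2\mathcal L\to0$ along a separating run. So the map is a local diffeomorphism outside a null set, and preimages of null sets are null. Pulling each $\mathcal N$ back to time zero finishes the proof. ∎

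### B.6 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take an admissible run outside the null set of Lemma 10. Then $B=\{(i,\alpha_i):i\in S\}$, so $A\neq\emptyset$, and all $\mu_e>0$.

We have $v^*=\sum_S\beta_iz_{i\alpha_i}$, with $g_{i\alpha_i}=0$ on $S$ and $g_{i\alpha_i}>0$ elsewhere. These are the KKT conditions of (SVM). So $v^*=v^{\rm mm}$, with support set $S$. Lemma 7 gives the KKT conditions of (RELAX), so $p^*=p^{\rm relax}$, with tight set $E$.

Positivity in (12) gives $g_e<0$ on $E$, so $\alpha$ is jointly locally optimal. Convergence of $\theta$ says that the run follows $\alpha$. The table follows from Lemmas 6–9 and $f_i=\tau-\log\lambda_i$. ∎

*Proof of Theorem 2.* The proof above covers all admissible runs, which gives the first claim.

For the second, let $\ell_i=(1+e^{f_i})^{-1}$ and $P_t=\frac\eta n\sum_{s<t}\sum_i\ell_i(s)$. Taking inner products with $v_0$ shows that $P_t\lesssim1+\|v(t)\|\lesssim1+P_t$. Moreover $P_t\to\infty$, since otherwise $v$ would be bounded and each $\ell_i$ bounded below.

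Put $F_+=\max(\min_if_i,0)$. Then $\ell_i(f_i-F_+)\le e^{-F_+}\le2\sum_l\ell_l$. Since $\Delta P$ is bounded, this gives
$$\Delta\|v\|^2\le(2F_++C)\,\Delta P.$$
On a non-separating run $F_+=o(P_t)$. Summing gives $\|v(t)\|^2=o(P_t^2)$, a contradiction.

Finally, if $d\ge nT$, the $z_e$ are independent, so $v_0$ exists. ∎

### B.7 Proof of Theorem 3

Take $v^*=v^{\rm mm}$ and $p^*=p^{\rm relax}$. By Lemma 1 and the KKT conditions, $B=\{(i,\alpha_i):i\in S\}$ and all $\beta_i,\mu_e>0$. Definition 1 makes the numbers (12) positive. By independence, there is a point $\theta^*$ with $\xi=\xi^*$ and with $a_e\cdot r$ given by (14). The normal form (15) holds on bounded sets, and now $\psi\ge0$, with equality only at $\xi^*$.

Let $\Pi$ be the orthogonal projection onto the span of $(z_e,0)$ for $e\in B$ and $(0,a_e)$ for $e\in E$. The functions $\psi$, $V$ and $\phi_i^\infty$ depend only on $\Pi\theta$.

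**An energy barrier.** At $\theta^*$ we have $\phi_i^\infty=0$ and $\nabla_rV=\sum_Jy_i^*\nabla_r\phi_i^\infty$, with $y_i^*>0$. Together with (16), these are second-order sufficient conditions. So, within the range of $\Pi$, the point $\Pi\theta^*$ is a strict local minimizer of $V$ subject to $\xi=\xi^*$ and $\phi_i^\infty\ge0$.

For a small $\rho>0$ set
$$U=\{\theta:\|\Pi(\theta-\theta^*)\|\le\rho,\ \|(I-\Pi)(\theta-\theta^*)\|\le1\}.$$
There is $\chi>0$ such that, for large $\sigma$, we have $\Psi\ge V(\theta^*)+2\chi$ on the side $\|\Pi(\theta-\theta^*)\|=\rho$. Otherwise (15) would give a limit point on that side with $\psi=0$, all $\phi_i^\infty\ge0$ and $V\le V(\theta^*)$.

**Descent.** Consider points of $U$ with $\Psi\le V(\theta^*)+2\chi$. For large $\sigma$, (15) forces $\phi_i>0$ for $i\in J$. All $\lambda_i$ are then bounded, so $\dot\theta\doteq-\nabla\Psi$ with uniform constants.

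For small $\rho$, (17) gives $\|\zeta\|\lesssim1+\|\nabla\Psi\|$. Also $\tau\psi\lesssim\|\zeta_0\|^2/\tau$. Therefore
$$\partial_\sigma\Psi=\tau\psi+\partial_\sigma V_\sigma+\sum_Jy_i\big(\tau^{-1}-\phi_i-\partial_\sigma\phi_i\big)\le C\tau^{-\kappa}(1+\|\nabla\Psi\|^2).$$
While a run remains among these points, we thus have
$$\frac{d\Psi}{d\sigma}\le-\tfrac12\|\nabla\Psi\|^2+C\tau^{-\kappa},\qquad\|(I-\Pi)\dot\theta\|\le C\tau^{-\kappa}(1+\|\nabla\Psi\|).\tag{19}$$

**Trapping.** Since $G$ has full column rank, there are points $\theta_0$ arbitrarily near $\theta^*$ with $\xi=\xi^*$ and all $\phi_i^\infty>0$. At such a point, $\Psi(\theta_0,\sigma)\to V(\theta_0)$. So for large $t_0$, a nonempty open set of states in $U$ satisfies
$$\Psi<V(\theta^*)+\chi,\qquad\|(I-\Pi)(\theta-\theta^*)\|<\tfrac12.$$

Start from such a state at time $t_0$. The first bound in (19) keeps $\Psi$ below the barrier. It also bounds $\int\|\nabla\Psi\|^2d\sigma$ uniformly, since $\Psi$ is bounded below on $U$. The second bound then limits the total motion of $(I-\Pi)\theta$ to $O(\tau(t_0)^{-\kappa})$. For large $t_0$, the run never leaves $U$.

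The run is therefore admissible, with $v/\tau\to v^{\rm mm}$ and $p/\sigma\to2p^{\rm relax}$. By Lemma 8 it follows $\alpha$. Gradient descent is autonomous, and shifting $t_0$ to zero does not affect the expansions. ∎
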